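\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\usepackage[ruled]{algorithm2e}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Reusing Training Data in Conformalized Screening\\ Costs an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out stable conformal prediction fits one model, calibrates it on its own training data, and compensates by shifting the scores by twice the stability bound $\tau$. We determine the shift needed to control the false discovery rate (FDR) over many test points. The shift $2\tau$ is not enough: the screening method \texttt{LOO-cfBH} has worst-case FDR equal to $1$ at every nominal level. We propose \texttt{Jit-cfBH}, which uses a larger and randomly jittered shift. It controls the FDR in finite samples for every stable learner, with one model fit and no sample splitting. With $n$ training points, $m$ test points, $N=\min\{m,n+1\}$, nominal level $\alpha$ and a shift of about $2c\tau\log\log N$, its worst-case FDR tends to exactly $\min\{1,\alpha e^{1/c}\}$. No other use of the fitted model avoids the iterated logarithm. A score margin of order $\tau\log\log N$ is necessary and sufficient for a valid one-fit rule to reproduce the discoveries of an oracle with unlimited calibration data.
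\end{abstract}

\section{Introduction}

\emph{Conformalized screening} uses a prediction model to shortlist candidates, such as drug compounds or job applicants, with a distribution-free guarantee on the fraction of mistakes \citep{jin2023}. We observe labeled data $\D=\{Z_i\}_{i=1}^n$ and test features $\{X_{n+j}\}_{j=1}^m$, where all $Z_i=(X_i,Y_i)$ are i.i.d.\ from an unknown $P$. For fixed thresholds $c_j$, we test $H_{0j}:Y_{n+j}\le c_j$. The rejection set $\cR\subseteq[m]$ should satisfy
\begin{equation}\label{eq:fdr}
\FDR=\E[\FDP]\le q,\qquad \FDP=\frac{\#\{j\in\cR: H_{0j}\text{ is true}\}}{1\vee|\cR|}.
\end{equation}

The standard solution splits $\D$ into a training part and a calibration part. This weakens the model, and it coarsens the p-values in a task where small p-values matter most. Algorithmic stability \citep{bousquet2002} suggests an alternative. Building on \citet{ndiaye2022}, \citet{lee2025} showed that if adding one observation moves each score by at most $\tau$, then in-sample scores shifted by $2\tau$ give valid prediction intervals. A single model trained on all of $\D$ then serves every test point. They also proposed a screening method, \texttt{LOO-cfBH}, and reported good power and error rates in experiments. Their validity theorem concerns one test point at a time, so it does not give \eqref{eq:fdr}.

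In this paper, we show that \eqref{eq:fdr} can be attained from the same single fit, and we find its price. Throughout, $N=\min\{m,n+1\}$.
\begin{enumerate}
\item \texttt{LOO-cfBH} does not control the FDR. It fails for a one-parameter convex learner (Theorem~\ref{thm:convex}), and its worst-case FDR tends to $1$ (Theorem~\ref{thm:lower}).
\item A larger, random shift restores finite-sample control for every stable learner (Theorem~\ref{thm:fdr}). To run at a nominal level $\alpha<q$, the smallest sufficient shift is
\begin{equation}\label{eq:law}
(1+o(1))\;2\tau\;\frac{\log\log N}{\log(q/\alpha)},
\end{equation}
including the constant (Corollary~\ref{cor:exact}).
\item With a margin of this order, our method recovers the discoveries of an oracle that knows the distribution of the scores (Theorem~\ref{thm:power}). With a margin of smaller order, no valid rule based on the fitted model can do so (Theorem~\ref{thm:all}).
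\end{enumerate}

The reason for \eqref{eq:law} is as follows. After a shift of $2k\tau$, a stable learner can still make the p-values at a given scale too small by a factor $\rho$, but only with probability about $\rho^{-k}$. Screening searches about $\log N$ scales, and the learner can try independently at nearly that many. So we need $\rho^{-k}\log N\lesssim1$, where $\rho=q/\alpha$.

\section{Prior Works on Conformalized Screening}

We first fix notation. Let $S(y,z)$ be a score that is nondecreasing in $y$, such as $y-z$. For a fitted model $\hat f$, write $S_i=S(Y_i,\hat f(X_i))$ and $T_j=S(c_j,\hat f(X_{n+j}))$. A small $T_j$ is evidence against $H_{0j}$. Given $p_1,\dots,p_m$, the Benjamini--Hochberg (BH) procedure at level $\alpha\in(0,1)$ computes
\[
R=\max\big\{r\ge0:\#\{j:p_j\le\alpha r/m\}\ge r\big\}
\]
and rejects the $R$ hypotheses with $p_j\le\alpha R/m$ \citep{bh1995}.

{\bf Split conformal screening.}
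The method \texttt{cfBH} of \citet{jin2023} trains $\hat f$ on part of $\D$, ranks each $T_j$ among the scores of the other part, and applies BH. Its FDR guarantee, like that of \citet{bates2023} for outlier detection, uses the independence of the model and the calibration data.

{\bf Screening without splitting.}
Several methods preserve exchangeability by putting the test points into the training set \citep{marandon2024,leeren2025,bai2024,huo2025}. They control the FDR in finite samples without stability, and some need only one fit per test batch. However, they treat the test points as nulls during training, and they refit for each new batch. Their general versions also prune discoveries by conditional calibration \citep{fithian2022}. \citet{zhang2022} use jackknife scores and obtain asymptotic FDR control under stability. Other recent ways to avoid splitting address the coverage of one prediction set \citep{bhatta2026,cho2026}.

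{\bf Leave-one-out stable screening.}
Let $f_\D$ be the output of a permutation-invariant learner on $\D$. From now on, $\hat f=f_\D$.

\begin{Def}[Leave-One-Out Stability]\label{def:stab}
A learner is \textbf{$\tau$-stable} if, for every data set $\D$ of size $n$ and every additional point $z$,
\[
\sup_{x,y}\big|S(y,f_{\D\cup\{z\}}(x))-S(y,f_\D(x))\big|\le\tau .
\]
\end{Def}

For a \emph{multiplier} $\lambda\ge0$, define
\begin{equation}\label{eq:p}
p_j(\lambda)=\frac{1+\#\{i\in[n]:S_i\le T_j+2\lambda\tau\}}{n+1},
\end{equation}
and let $\cR(\alpha,\lambda)$ be the output of BH at level $\alpha$ on these p-values. This set shrinks as $\lambda$ grows. When all its pointwise stability bounds equal $\tau$, \texttt{LOO-cfBH} returns $\cR(q,1)$.\footnote{\citet{lee2025} use strict inequalities in \eqref{eq:p} and in the final rejection step. Our counterexamples work under either convention.} Their argument gives $\pr(H_{0j}\text{ is true},\,p_j(1)\le t)\le t$. From this alone, \citet{by2001} obtain $\FDR\le\alpha\sum_{r=1}^m1/r$, so the nominal level would have to be divided by about $\log m$.

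\section{Jit-cfBH: Stable Screening with a Jittered Shift}

\subsection{General framework}

Data reuse causes two difficulties. First, many null p-values can be too small at the same time. We handle this by raising the multiplier from $1$ to $k$, which makes any $k$ of the p-values jointly valid. Second, the BH threshold is discontinuous in the scores, so even a very stable learner can steer it. We handle this by drawing the multiplier at random. Algorithm~\ref{alg} gives the method, and Table~\ref{tab} compares it with earlier ones.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\caption{(\texttt{Jit-cfBH}) Conformal Selection with a Jittered Shift}\label{alg}
\Input{$\D$, $\{X_{n+j},c_j\}_{j=1}^m$, stability bound $\tau$, nominal level $\alpha$, integer $k\ge1$, width $L>0$.}
\Output{Rejection set $\cR$.}
\BlankLine
1. Train $\hat f$ on all of $\D$ and evaluate all $S_i$ and $T_j$\;
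2. Draw $\Lambda$ uniformly from $[k,k+L]$, independently of the data\;
3. Return $\cR=\cR(\alpha,\Lambda)$\;
\end{algorithm}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\texttt{cfBH}&Training on test points&\texttt{LOO-cfBH}&\texttt{Jit-cfBH}\\\midrule
Model is trained on&part of $\D$&$\D$ and the test batch&$\D$&$\D$\\
Fits for $B$ test batches&$1$&at least $B$&$1$&$1$\\
Needs a stability bound&no&no&yes&yes\\
Finite-sample FDR control&yes&yes&no&yes\\
\bottomrule
\end{tabular}
\caption{Comparison of screening methods.}\label{tab}
\end{table}

The effect of the random draw is limited, since always $\cR(\alpha,k+L)\subseteq\cR\subseteq\cR(\alpha,k)$. Our first result is the validity guarantee.

\begin{Thm}\label{thm:fdr}
For every $n$, $m$, $P$ and every $\tau$-stable learner, Algorithm~\ref{alg} satisfies $\FDR\le\alpha\min\{B_1,B_2\}$, where
\[
B_1=1+\frac{2\log N}{L},\qquad
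B_2=(1+ek\log N)^{1/k}+\frac1k+\frac{2+2\log(k^2/\alpha)}{L}.
\]
\end{Thm}

The first bound gives a simple rule: $k=1$ and $\alpha=q/B_1$ ensure \eqref{eq:fdr}. The second bound is the sharp one as $N$ grows. For $0<\delta\le1/2$, it ensures \eqref{eq:fdr} with
\[
\alpha=(1-\delta)q,\qquad k=L=\Big\lceil\frac{C_0}{\delta}\log\frac{\log(eN)}{q\delta}\Big\rceil,
\]
where $C_0$ is a universal constant.

To assess power, we compare with an oracle that has the same model and unlimited fresh calibration data. Let $F$ be the distribution function of $S(Y,\hat f(X))$ given $\D$, for an independent $(X,Y)\sim P$. Let $\cR^\circ(\alpha^\circ,\mu)$ be the output of BH at level $\alpha^\circ$ on
\[
p_j^\circ(\mu)=F(T_j+2\mu\tau),\qquad j\in[m].
\]
These are the discoveries that the oracle makes with a \emph{margin} of $2\mu\tau$ in the score.

\begin{Thm}\label{thm:power}
Let $\rho>1$, $\alpha^\circ=\alpha/(\rho+2/k)$ and $\cR^\circ=\cR^\circ(\alpha^\circ,3k+L)$. For every $P$ and every $\tau$-stable learner, the output $\cR$ of Algorithm~\ref{alg} satisfies
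\[
\pr\Big(|\cR^\circ|\ge\frac{k^2m}{\alpha^\circ n}\ \text{ and }\ \cR^\circ\not\subseteq\cR\Big)\le\rho^{-k}\Big(1+k\log\frac{N}{\alpha^\circ}\Big).
\]
\end{Thm}

The size condition reflects the resolution of conformal p-values: BH applied to \eqref{eq:p} rejects either nothing or at least $m/\{\alpha(n+1)\}$ hypotheses. Neither theorem assumes anything about the distribution of the scores.

\subsection{LOO Stable Algorithms}

Suppose that $S(y,z)$ is $K_S$-Lipschitz in $z$. In the first two examples, suppose also that $f_\theta(x)$ is $K_f$-Lipschitz in $\theta$, and that the loss is convex and $K_\ell$-Lipschitz in $\theta$.

{\bf Example 1: Regularized loss minimization (RLM).}
With a $\sigma$-strongly convex penalty, one added point moves the minimizer by at most $4K_\ell/\{\sigma(n+1)\}$ \citep[proof of Theorem~2]{lee2025}. So $\tau=4K_SK_fK_\ell/\{\sigma(n+1)\}$. For fixed constants, taking $k=1$ and $L=\sqrt{n\log N}$ makes both the shift and the reduction in level $O(\sqrt{(\log N)/n})$.

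{\bf Example 2: Stochastic gradient descent (SGD).}
Suppose that the gradient is $\varphi$-Lipschitz and the step size is $\gamma\le2/\varphi$. Attach to each observation an independent uniform time stamp for each of the $n_{\rm ep}$ epochs, and regard the stamps as part of $X$. Visiting points in the order of their stamps reproduces random reshuffling and is permutation-invariant. One added point moves the final iterate by at most $n_{\rm ep}\gamma K_\ell$ \citep[proof of Theorem~3]{lee2025}. So $\tau=n_{\rm ep}\gamma K_SK_fK_\ell$.

{\bf Example 3: Bagging.}
Take any base learner, such as a tree or a neural network, with outputs in an interval of length $w$. Average it over all resamples of size $n_{\rm bag}$ drawn with replacement. An added point appears in at most a fraction $n_{\rm bag}/(n+1)$ of the resamples, and the others average to $f_\D$. So $\tau=K_Sw\,n_{\rm bag}/(n+1)$.

The proof of Theorem~\ref{thm:fdr} only trains on subsets of the $n+m$ points and only evaluates scores at their features. In that theorem, $\tau$ may therefore be any symmetric function of $X_1,\dots,X_{n+m}$ that bounds these changes. For example, the Lipschitz constants may be maximized over the observed features.

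\section{Lower Bounds}

All examples in this section have $Y\in\{0,1\}$, $c_j=0$, and the clipped score $S(y,z)=Ay-z$ with a large $A$.

\subsection{A fixed shift fails for RLM}

\begin{Thm}\label{thm:convex}
Let $\alpha\le1/2$, $\delta>0$, $m=n^2$, and let $\lambda=\lambda_n>0$ satisfy $\lambda=o(n)$. There are one-parameter RLM problems with $K_S=K_f=K_\ell=\sigma=1$ and $\tau=4/(n+1)$ in which $\cR(\alpha,\lambda)$ has $\FDR\ge(1+e^{-2})\alpha-\delta$ for all large $n$.
\end{Thm}

The case $\lambda=1$ is \texttt{LOO-cfBH} with its own RLM stability bound. Larger $\lambda$ show that the jitter cannot be dropped from Theorem~\ref{thm:fdr}. The example lets the learner switch a block of mostly non-null points on and off. \citet{lim2026} uses a related block of decoys against weighted conformal BH.

\subsection{The exact worst-case FDR}

\begin{Thm}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $c\ge0$, with the convention $e^{1/0}=\infty$. Let $N\to\infty$, let $\tau>0$ be arbitrary, and suppose $\limsup\lambda/\log\log N\le c$. For every $\eta$ with $\alpha<\eta<\min\{1,\alpha e^{1/c}\}$, there are $\tau$-stable learners and distributions such that $Y$ is independent of $X$, $\pr(Y=0)=\eta$, and
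\[
\pr\big(\cR(\alpha,\lambda)\ne\emptyset\big)\to1 .
\]
In these problems, every rule whose output contains $\cR(\alpha,\lambda)$ has $\FDR\to\eta$.
\end{Thm}

Taking $\lambda=1$ and $c=0$ shows that the worst-case FDR of \texttt{LOO-cfBH} tends to $1$, however small $q$ and $\tau$ are. Theorems~\ref{thm:fdr} and~\ref{thm:lower} together give our main result.

\begin{Cor}\label{cor:exact}
Fix $\alpha\in(0,1)$. Let $N\to\infty$, $k/\log\log N\to c\in(0,\infty)$ and $L=\sqrt k$. For any $\tau>0$, Algorithm~\ref{alg} satisfies
\[
\sup\FDR\;\longrightarrow\;\min\{1,\alpha e^{1/c}\},
\]
where the supremum is over all distributions, thresholds, scores and $\tau$-stable learners.
\end{Cor}

Fix $\alpha<q<1$ and let $c_*=1/\log(q/\alpha)$. If $c>c_*$, then for large $N$ there is a rule with $\FDR\le q$ that always contains $\cR(\alpha,c\log\log N)$. If $c<c_*$, there is none. This is the precise meaning of \eqref{eq:law}.

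\subsection{All one-fit rules}

One might hope that a cleverer rule could inspect $\hat f$ and pay the extra margin only when the model has overfitted. The next theorem rules this out.

\begin{Def}[Valid One-Fit Rule]
A \textbf{one-fit rule} is a possibly randomized map from $(\D,\hat f,X_{n+1},\dots,X_{n+m})$ to a subset of $[m]$. It may use $S$, $\tau$, the thresholds and the entire function $\hat f$, but has no other access to the learner. It is \textbf{valid} if \eqref{eq:fdr} holds for every $P$ and every $\tau$-stable learner.
\end{Def}

\begin{Thm}\label{thm:all}
Fix $0<\alpha^\circ<q<\eta<1$. Let $N\to\infty$, let $\tau>0$ be arbitrary, and let $\mu\ge0$ satisfy
\[
\limsup\frac{\mu}{\log\log N}<\Big(\log\frac{\eta(1-\alpha^\circ)}{\alpha^\circ(1-\eta)}\Big)^{-1}.
\]
For every sequence of valid one-fit rules, there are distributions $P$ and models $\hat f$ that do not depend on $\D$ such that
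\[
\pr\big(|\cR^\circ(\alpha^\circ,\mu)|\ge m/\sqrt N\big)\to1,
\qquad
\pr(\text{the rule rejects anything})\le q/\eta+o(1).
\]
\end{Thm}

If $\mu=o(\log\log N)$, then $\eta$ can be taken close to $1$. On these problems, the rule then makes a discovery hardly more often than the trivial rule that rejects everything with probability $q$. The models in the theorem have not overfitted at all. The loss arises because they cannot be told apart from the output of a stable learner that has.

\begin{Cor}\label{cor:oracle}
Fix $0<\alpha^\circ<q<1$ and $\tau>0$, and let $\cR^\circ=\cR^\circ(\alpha^\circ,\mu)$ with $\mu=c\log\log N/\log(q/\alpha^\circ)$. Say that a rule $\cR$ \emph{matches the oracle} if, as $N\to\infty$,
\[
\sup\pr\big(|\cR^\circ|\ge m/\sqrt N\text{ and }\cR^\circ\not\subseteq\cR\big)\to0,
\]
with the supremum as in Corollary~\ref{cor:exact}. If $c\ge7$, Algorithm~\ref{alg} can be tuned to be valid for large $N$ and to match the oracle. If $0\le c<1-q$, no valid one-fit rule matches the oracle.
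\end{Cor}

\section{Application: Many Prediction Intervals}

The same tools control the realized error rate of stable prediction intervals. Let $\mathcal Q_{1-t}$ be the $\lceil(1-t)(n+1)\rceil$-th smallest element of $\{|Y_i-\hat f(X_i)|\}_{i=1}^n\cup\{\infty\}$. Let $\mathrm{FCP}(t)$ be the fraction of $j\in[m]$ for which $Y_{n+j}$ falls outside $[\hat f(X_{n+j})\pm(\mathcal Q_{1-t}+2k\tau)]$. For $k=1$, these are the \texttt{LOO-StabCP} intervals of \citet{lee2025}.

\begin{Cor}\label{cor:fcp}
Suppose that the learner is $\tau$-stable for the absolute residual, and let $\rho>1$. With probability at least $1-\rho^{-k}(1+ek\log N)$,
\[
\mathrm{FCP}(t)\le(\rho+1/k)\,t\quad\text{for all }t\in[k^2/N,1).
\]
\end{Cor}

The level $t$ may therefore be chosen after seeing the data.

\section{Conclusion and Future Work}

A stable learner can be trained once and calibrated on the same data with finite-sample FDR control. The shift $2\tau$ that suffices for one prediction must be multiplied by $\log\log N/\log(q/\alpha)$, and every valid one-fit rule pays a price of this order.

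Our results are theoretical, and we have not run experiments. The learner in Theorems~\ref{thm:lower} and~\ref{thm:all} is artificial and the limits are approached slowly, so they do not conflict with the numerical results of \citet{lee2025}. Three questions remain. The first is whether convex learners admit a smaller random shift. The second is the exact constant in Corollary~\ref{cor:oracle}. The third is how to use point-dependent stability bounds without replacing them by their maximum.

\appendix

\section{Useful Lemmas}

Write $s_\D(x,y)=S(y,f_\D(x))$. If two data sets of size $n$ differ in one point, both score functions are within $\tau$ of the one trained on their union. Hence, for data sets of size $n$,
\begin{equation}\label{eq:replace}
\|s_\D-s_{\D'}\|_\infty\le2k\tau\quad\text{whenever $\D$ and $\D'$ differ in at most $k$ points.}
\end{equation}
Let $\bar p_j(\lambda)$ be \eqref{eq:p} with $T_j$ replaced by the unobserved score $s_\D(Z_{n+j})$. Since $S$ is nondecreasing in $y$, we have $\bar p_j(\lambda)\le p_j(\lambda)$ when $H_{0j}$ is true.

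The first lemma treats several test points symmetrically with the training data, an idea that \citet{liang2023} use for training-conditional coverage. It does not need a monotone score.

\begin{Lem}\label{lem:k}
For a $\tau$-stable learner, $J\subseteq[m]$ with $|J|=k$, and $k^2/N\le t\le1$,
\[
\pr\big(\bar p_j(k)\le t\text{ for all }j\in J\big)\le e\,t^k .
\]
\end{Lem}

\begin{proof}
Let $\mathcal B=\D\cup\{Z_{n+j}\}_{j\in J}$. Define
\[
s^*(z)=\tfrac12\Big\{\max_{\D'}s_{\D'}(z)+\min_{\D'}s_{\D'}(z)\Big\},
\]
where $\D'$ ranges over the subsets of $\mathcal B$ of size $n$. This function is symmetric in $\mathcal B$, and $\|s^*-s_\D\|_\infty\le k\tau$ by \eqref{eq:replace}. Sort the $n+k$ points by increasing $s^*$, breaking ties at random. By exchangeability, the test points occupy a uniformly random set of $k$ positions.

If a training point $Z_i$ precedes $Z_{n+j}$, then $S_i\le s_\D(Z_{n+j})+2k\tau$. Put $h=\lfloor(n+1)t\rfloor$. On the event in the lemma, each test point is preceded by at most $h-1$ training points. So all $k$ test points lie in the first $h-1+k$ positions. This has probability
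\[
\binom{h-1+k}{k}\Big/\binom{n+k}{k}=\prod_{i=0}^{k-1}\frac{h+i}{n+1+i}\le\Big(t+\frac{k}{n+1}\Big)^k\le t^k\Big(1+\frac1k\Big)^k\le e\,t^k.\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:max}
Let $u\in(0,1]$. Suppose that $U_1,\dots,U_d$ satisfy $\pr(U_j\le t\text{ for all }j\in J)\le K_0t^k$ whenever $|J|=k$ and $t\in[u,1]$. Define
\[
V(t)=\#\{j:U_j\le t\},\qquad W=1\vee\sup_{u\le t\le1}\frac{(V(t)-k)_+}{d\,t}.
\]
Then $\E W^k\le1+K_0k\log(1/u)$.
\end{Lem}

\begin{proof}
The function $g(t)=(V(t)-k)_+^k/d^k$ is nondecreasing and at most $1$. Its numerator is at most the number of ordered $k$-tuples of distinct indices with all $U_j\le t$. So $\E g(t)\le K_0t^k$ on $[u,1]$. For every $t\in[u,1]$,
\[
\frac{g(t)}{t^k}=g(t)\Big(1+k\int_t^1x^{-k-1}\,\mathrm dx\Big)\le1+k\int_u^1g(x)x^{-k-1}\,\mathrm dx.
\]
The right side therefore bounds $W^k$. Take expectations.
\end{proof}

{\bf A stable learner that samples from a posterior.}
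The lower bounds use a race of exponential variables to draw a posterior sample. This is the Gumbel-max trick, in the form used for functional representation by \citet{li2018}. We use the logarithm of the winning time to set the size of the prediction, and this makes the learner stable.

Fix constants $\eta\in(0,1)$, $0<r_0<1\le r_1$ and $0<\epsilon<1/r_1$. Let $\lambda=\lambda_N\ge0$, let $N$ be large, and put
\[
H=\Big\lfloor\frac{\log N}{10\log\log N}\Big\rfloor,\qquad G=H^2,\qquad M=n^3.
\]
A feature is either a triple $x=(l,g,v)\in[H]\times[G]\times[M]$ or a single background point. We call $l$ the \emph{level} and $C=(l,g)$ the \emph{cell} of $x$. The background has level $0$. Under $P_X$, each cell at level $l$ has mass $\beta_l=H^{-3l}$, spread uniformly over $v$, and the background has the remaining mass. Then
\begin{equation}\label{eq:mass}
\beta_l\ge N^{-0.3},\qquad P_X(\text{level}>l)\le2\beta_l/H,\qquad \log H\sim\log\log N .
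\end{equation}
Under $P_0$, the label is independent of $X\sim P_X$ and $\pr(Y=0)=\eta$.

Let $\pi$ be the law of a random set $E\subseteq[M]$ that includes each element independently with probability $\epsilon$. For $y\in\{0,1\}$, define
\[
w_y(E,v)=\begin{cases}r_y,&v\in E,\\(1-\epsilon r_y)/(1-\epsilon),&v\notin E.\end{cases}
\]
Each $w_y(\cdot,v)$ has mean $1$ under $\pi$. Let $-a\le0$ and $b\ge0$ be the smallest and largest values of $\log w_y(E,v)$, and put $\kappa=a+b$. Then
\begin{equation}\label{eq:kappa}
\kappa\to\log(r_1/r_0)\quad\text{as }\epsilon\to0 .
\end{equation}

The \emph{seed} consists of independent $\mathrm{Exp}(1)$ variables $\xi_{C,E}$, one for each cell and each $E\subseteq[M]$. For a data set $\D$, with $v_i$ the last coordinate of $X_i$, put
\[
\pi_C(E)=\pi(E)\prod_{i:\,X_i\in C}w_{Y_i}(E,v_i),\qquad
h_\D(C,v)=\max_{E\ni v}\Big(\log\frac{\pi_C(E)}{G\,\xi_{C,E}}\Big)_+ .
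\]
For a function $h\ge0$, taken to be $0$ on the background, and a feature $x$ at level $l$, let
\[
f[h](x)=2\tau\big\{(\lambda+1)l+\min(h(x)/\kappa,\lambda+1)\big\}.
\]
The learner is
\begin{equation}\label{eq:learner}
f_\D=f[h_\D]+(|\D|-n)\,\tau(a-b)/\kappa .
\end{equation}
The score is $Ay-z$ with $A>2\tau(\lambda+1)(H+2)$. With this choice, points with $Y=1$ contribute to neither $p_j(\lambda)$ nor $p_j^\circ(\lambda)$.

Let $\Gamma_C$ and $E_C$ be the minimum and the minimizer of $\xi_{C,E}/\pi_C(E)$ over $E$. Define
\[
f^\flat=f[h^\flat],\qquad h^\flat(C,v)=\ind\{v\in E_C\}\Big(\log\frac1{G\Gamma_C}\Big)_+ .
\]
Call a level \emph{exposed} if one of its cells has $G\Gamma_C<e^{-\kappa\lambda}$ and all its other cells have $G\Gamma_C\ge1$. If there is an exposed level, let $l_*$ be the lowest one and let $C_*$ be its distinguished cell. Put $\beta=\beta_{l_*}$ and $Q=\{(C_*,v):v\in E_{C_*}\}$. Note that $C_*$ depends only on the $\Gamma_C$.

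\begin{Lem}\label{lem:race}
Let $\mathcal A$ be the event that the non-background training points have distinct coordinates $v_i$, so that $\pr(\mathcal A)\ge1-1/n$.
\begin{enumerate}
\item For every seed, the learner \eqref{eq:learner} is $\tau$-stable.
\item Given $\D\in\mathcal A$, each $\pi_C$ is a probability distribution. It includes the elements of $[M]$ independently, with probability $\epsilon r_{Y_i}$ for $v_i$ with $X_i\in C$ and probability $\epsilon$ for the rest. The variables $E_C\sim\pi_C$ and $\Gamma_C\sim\mathrm{Exp}(1)$ are all conditionally independent, and $f_\D=f^\flat$ with conditional probability at least $1-1/H$.
\item If the $\Gamma_C$ are i.i.d.\ $\mathrm{Exp}(1)$ and $\kappa\limsup\lambda/\log\log N<1$, then an exposed level exists with probability tending to $1$.
\item If an exposed level exists, $x\in Q$ and $f^\flat(x')\ge f^\flat(x)-2\lambda\tau$, then $x'$ lies in $Q$ or has level above $l_*$.
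\end{enumerate}
\end{Lem}

\begin{proof}
1. Adding a point changes each $\log\pi_C(E)$ by an amount in $[-a,b]$, an interval that contains $0$. Taking maxima, taking positive parts and truncating all preserve this property. So $f[h_\D](x)$ changes by an amount in $[-2\tau a/\kappa,2\tau b/\kappa]$. The last term of \eqref{eq:learner} recenters this interval to $[-\tau,\tau]$.

2. On $\mathcal A$, each factor $w_{Y_i}$ reweights a different independent coordinate of $\pi$. It changes that inclusion probability from $\epsilon$ to $\epsilon r_{Y_i}$, which gives the description of $\pi_C$. The variables $\xi_{C,E}/\pi_C(E)$ are then independent exponentials whose rates sum to $1$ in each cell. Their minimum is $\mathrm{Exp}(1)$ and is independent of their minimizer, which has law $\pi_C$. The probability that two of them fall below $1/G$ in a given cell is at most $\sum_{E\ne E'}\pi_C(E)\pi_C(E')/G^2\le G^{-2}$. If this happens in none of the $HG$ cells, then $h_\D=h^\flat$. The union bound is $H/G=1/H$.

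3. Levels are exposed independently, each with probability
\[
G\big(1-\exp(-e^{-\kappa\lambda}/G)\big)e^{-(G-1)/G}\ge e^{-\kappa\lambda}/(2e).
\]
By \eqref{eq:mass} and the assumption, $He^{-\kappa\lambda}\to\infty$.

4. For $x\in Q$ we have $h^\flat(x)>\kappa\lambda$, so $f^\flat(x)-2\lambda\tau>2\tau(\lambda+1)l_*$. At lower levels, and at level $l_*$ outside $Q$, we have $f^\flat\le2\tau(\lambda+1)l_*$.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:fdr}}

Step 1 adapts the leave-one-out argument of \citet{jin2023}. Step 2 uses the integral bound behind \citet{by2001}. Randomizing a threshold to stabilize a decision is familiar from differential privacy \citep{dwork2014}.

\begin{proof}
Let $R(\lambda)=|\cR(\alpha,\lambda)|$ and $t(\lambda)=\alpha R(\lambda)/m$. If anything is rejected, then $t(\lambda)\ge\max\{\alpha/m,1/(n+1)\}\ge\alpha/N$.

\emph{Step 1: a symmetric threshold.}
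Fix $j$. Let $I=[n]\cup\{n+j\}$ and $s^*=s_{\D\cup\{Z_{n+j}\}}$. Write $S_i^*=s^*(Z_i)$ and $T_l^*=s^*(X_{n+l},c_l)$. Define
\[
p^*=\frac{\#\{i\in I:S_i^*\le S_{n+j}^*\}}{n+1},\qquad
\tilde p_l(\lambda)=\frac{\#\{i\in I:S_i^*\le T_l^*+2\lambda\tau\}}{n+1}\quad(l\ne j),
\]
and $\tilde p_j(\lambda)=0$. Let $\tilde R(\lambda)$ be the number of BH rejections for the $\tilde p_l(\lambda)$, and let $\tilde t(\lambda)=\alpha\tilde R(\lambda)/m$.

Let $\mathcal F$ be generated by the multiset $\{Z_i\}_{i\in I}$, the other test points and $\Lambda$. The function $\tilde t$ is nonincreasing and $\mathcal F$-measurable. By exchangeability, $\pr(p^*\le x\mid\mathcal F)\le x$ for all $x\ge0$. By stability, $p^*\le\bar p_j(1)$.

Stability also gives $\tilde p_l(\lambda-1)\le p_l(\lambda)$ for all $l$, because the $1$ in \eqref{eq:p} accounts for the index $n+j$. Hence
\begin{equation}\label{eq:up}
t(\lambda)\le\tilde t(\lambda-1)\quad\text{for all }\lambda\ge1.
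\end{equation}
We claim that, for $\lambda\ge1$,
\begin{equation}\label{eq:down}
\tilde t(\lambda+1)\le t(\lambda)\quad\text{if $H_{0j}$ is true and }j\in\cR(\alpha,\lambda).
\end{equation}
To see this, we first show that $p_l(\lambda)\le\max\{p_j(\lambda),\tilde p_l(\lambda+1)\}$ for every $l$. If $T_l\le T_j$, then $p_l(\lambda)\le p_j(\lambda)$. If $T_l>T_j$, then $S_{n+j}^*\le T_j+\tau\le T_l^*+2\tau$, so the index $n+j$ is counted in $\tilde p_l(\lambda+1)$. By stability, so is every $i\in[n]$ that is counted in $p_l(\lambda)$. Thus $p_l(\lambda)\le\tilde p_l(\lambda+1)$ in this case.

Now suppose that $r=\tilde R(\lambda+1)>R(\lambda)$. Since $j$ is rejected, $p_j(\lambda)\le\alpha r/m$. So at least $r$ of the $p_l(\lambda)$ are at most $\alpha r/m$, which contradicts the definition of $R(\lambda)$. This proves \eqref{eq:down}.

\emph{Step 2: small thresholds.}
Fix $u\ge\alpha/N$, and let $h(\lambda)$ be $\tilde t(\lambda)$ clipped to $[\alpha/N,u]$. Let $\mathcal E_j$ be the event that $H_{0j}$ is true, $j\in\cR(\alpha,\Lambda)$ and $t(\Lambda)\le u$. On $\mathcal E_j$, Step 1 gives
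\[
p^*\le t(\Lambda),\qquad \tilde t(\Lambda+1)\le u,\qquad h(\Lambda+1)\le t(\Lambda)\le h(\Lambda-1).
\]
Therefore
\[
\frac{\ind_{\mathcal E_j}}{1\vee R(\Lambda)}\le\frac\alpha m\,\ind\{\tilde t(\Lambda+1)\le u\}\,\frac{\ind\{p^*\le h(\Lambda-1)\}}{p^*\vee h(\Lambda+1)} .
\]
For $0<x_0\le x_1$, the function $x\mapsto\ind\{x\le x_1\}/(x\vee x_0)$ is nonincreasing, and its integral over $[0,\infty)$ is $1+\log(x_1/x_0)$. Conditioning on $\mathcal F$ thus gives
\[
\E\frac{\ind_{\mathcal E_j}}{1\vee R(\Lambda)}\le\frac\alpha m\Big\{\pr(\tilde t(\Lambda+1)\le u)+\E\log\frac{h(\Lambda-1)}{h(\Lambda+1)}\Big\}.
\]
By \eqref{eq:up}, the first term in braces is at most $\pr(t(\Lambda+2)\le u)$. The function $h$ does not depend on $\Lambda$, so the second term telescopes:
\[
\frac1L\int_k^{k+L}\log\frac{h(\lambda-1)}{h(\lambda+1)}\,\mathrm d\lambda
=\frac1L\Big(\int_{k-1}^{k+1}-\int_{k+L-1}^{k+L+1}\Big)\log h(\lambda)\,\mathrm d\lambda\le\frac2L\log\frac{uN}{\alpha}.
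\]
Summing over $j$, we obtain
\begin{equation}\label{eq:small}
\E\big[\FDP\,\ind\{t(\Lambda)\le u\}\big]\le\alpha\Big\{\pr(t(\Lambda+2)\le u)+\frac2L\log\frac{uN}\alpha\Big\}.
\end{equation}
Since $t(\Lambda)\le\alpha$ always, the choice $u=\alpha$ proves $\FDR\le\alpha B_1$.

\emph{Step 3: large thresholds.}
Now take $u=k^2/N$. If $u>1$, then \eqref{eq:small} already gives $\FDR\le\alpha B_2$. Otherwise, define $V$ and $W$ as in Lemma~\ref{lem:max} with $d=m$ and $U_j=\bar p_j(k)$. Lemmas~\ref{lem:k} and~\ref{lem:max} give
\begin{equation}\label{eq:W}
\E W^k\le1+ek\log N,\qquad \frac{V(t)}{mt}\le W+\frac{k}{mt}\le W+\frac1k\quad\text{for }t\in[u,1].
\end{equation}
Every falsely rejected $j$ has $\bar p_j(k)\le p_j(\Lambda)\le t(\Lambda)$. So on $\{t(\Lambda)>u\}$,
\[
\FDP\le\alpha\frac{V(t(\Lambda))}{m\,t(\Lambda)}\le\alpha\Big(W+\frac1k\Big).
\]
The laws of $\Lambda$ and $\Lambda+2$ are within $2/L$ in total variation, and $W\ge1$. Hence
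\[
\pr(t(\Lambda+2)\le u)\le\E\big[W\ind\{t(\Lambda)\le u\}\big]+2/L .
\]
Combining the last two displays with \eqref{eq:small} gives
\[
\FDR\le\alpha\Big\{\E W+\frac1k+\frac{2+2\log(k^2/\alpha)}L\Big\}.
\]
Finally, $\E W\le(1+ek\log N)^{1/k}$ by \eqref{eq:W} and Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

\begin{proof}
Put $U_i=F(S_i+4k\tau)$ for $i\in[n]$. Given $J\subseteq[n]$ with $|J|=k$, form $\D'$ by replacing the points indexed by $J$ with fresh draws. Let $F'$ be the distribution function of $s_{\D'}(Z)$ given $\D'$, for an independent $Z\sim P$. Two applications of \eqref{eq:replace} give
\[
U_i\ge F'(S_i+2k\tau)\ge F'(s_{\D'}(Z_i)).
\]
Given $\D'$, the right sides for $i\in J$ are independent, and each is at most $t$ with probability at most $t$. So Lemma~\ref{lem:max} applies with $d=n$ and $K_0=1$.

Take $u=\max\{k^2/n,\alpha^\circ/m\}\ge\alpha^\circ/N$. If $u>1$, the event in the theorem is empty. Otherwise, Markov's inequality gives $\pr(W>\rho)\le\rho^{-k}\{1+k\log(N/\alpha^\circ)\}$.

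Suppose that $W\le\rho$ and $|\cR^\circ|\ge k^2m/(\alpha^\circ n)$. Then $t^\circ=\alpha^\circ|\cR^\circ|/m$ lies in $[u,1]$. Let $j\in\cR^\circ$. If $S_i\le T_j+2\Lambda\tau$, then $U_i\le p_j^\circ(3k+L)\le t^\circ$. Hence
\[
p_j(\Lambda)\le\frac{1+V(t^\circ)}{n+1}\le\frac{1+k+\rho nt^\circ}{n+1}\le\Big(\rho+\frac2k\Big)t^\circ=\frac{\alpha|\cR^\circ|}{m}.
\]
This holds for all $j\in\cR^\circ$, so BH rejects all of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

\begin{proof}
Fix $w>1/\alpha$ and $0<\eta<\alpha$. Let $\tau=4/(n+1)$ and $S(y,z)=100y-z$. The feature takes three values:
\[
\begin{array}{c|ccc}
x&1&2&3\\\hline
\pr(X=x)&w/n&1/4&3/4-w/n\\
\pr(Y=0\mid X=x)&2\alpha&\eta&1\\
f_\theta(x)&2-\theta&2\lambda\tau-1/n+\theta&-\theta
\end{array}
\]
Use the loss $\ell(y,z)=(1-y)(z-1)_+$ and the penalty $\theta^2/2$. All the constants in Example 1 equal $1$, so the learner is $\tau$-stable.

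Let $K$ be the number of training points equal to $(1,0)$. It converges in law to a Poisson variable with mean $2\alpha w$. Since $\lambda\tau\to0$, for large $n$ the objective equals $(K/n)(1-\theta)+\theta^2/2$ on $|\theta|\le1/2$. By convexity, $\hat\theta=K/n$ with probability tending to $1$. In that case
\[
\hat f(2)-\hat f(3)=2\lambda\tau+(2K-1)/n .
\]
Training points with $Y=1$ are never counted in \eqref{eq:p}. Test points with $x=1$ have p-value $(1+K)/(n+1)$, and they form a fraction $(1+o_\pr(1))w/n$ of the test set. Test points with $x=3$ have p-value at least $3/4-o_\pr(1)$ and are not rejected.

If $K=0$, the p-value at $x=2$ also counts the training points with $x=3$, so it exceeds $\alpha$. Since $\alpha w>1$, BH rejects exactly the points with $x=1$, and $\FDP=2\alpha+o_\pr(1)$.

If $K\ge1$, the p-value at $x=2$ is $\eta/4+o_\pr(1)$, while these points form a fraction $1/4+o_\pr(1)$ of the test set. Since $\eta<\alpha$, BH rejects exactly the points with $x\in\{1,2\}$, and $\FDP=\eta+o_\pr(1)$.

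Thus $\FDR\to\eta+(2\alpha-\eta)e^{-2\alpha w}$. This limit tends to $(1+e^{-2})\alpha$ as $\eta\uparrow\alpha$ and $w\downarrow1/\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Choose $\eta'<\alpha$ with $c\log(\eta/\eta')<1$. Use the distribution $P_0$ and the learner \eqref{eq:learner}, with $r_0=\eta'/\eta$ and $r_1=1$. By \eqref{eq:kappa}, we can fix $\epsilon$ so that $c\kappa<1$. For now, let the seed be random.

By Lemma~\ref{lem:race}, with probability tending to $1$, the event $\mathcal A$ holds, $\hat f=f^\flat$, and an exposed level exists. Given $\mathcal A$, the $\Gamma_C$ are independent of the data and of the sets $E_C$, so we may condition on $C_*$. By \eqref{eq:mass}, $n\beta\to\infty$ and $m\beta\to\infty$ uniformly in $C_*$. We now count three kinds of points.
\begin{itemize}
\item The cell $C_*$ contains $(1+o_\pr(1))n\beta\eta$ null training points. Each belongs to $Q$ independently with probability $\epsilon r_0$. So $Q$ contains $(1+o_\pr(1))n\beta\epsilon\eta'$ of them.
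\item The levels above $l_*$ contain $o_\pr(n\beta)$ training points, by \eqref{eq:mass} and Markov's inequality.
\item Since $n/M\to0$, we have $|E_{C_*}|/M=\epsilon+o_\pr(1)$. So the number of test points in $Q$ is $R_Q=(1+o_\pr(1))m\beta\epsilon$.
\end{itemize}
By part 4 of Lemma~\ref{lem:race}, the common p-value of the test points in $Q$ is at most $(1+o_\pr(1))\beta\epsilon\eta'$. Since $\eta'<\alpha$, this is strictly below $\alpha R_Q/m$ with probability tending to $1$. Then BH rejects all these points.

So $\pr(\cR(\alpha,\lambda)\ne\emptyset)\to1$. For each $(n,m)$, fix a seed for which this probability is at least its average. This gives a deterministic $\tau$-stable learner.

Under $P_0$, the test labels are independent of everything a rule observes. Therefore every rule satisfies
\begin{equation}\label{eq:indep}
\FDR=\eta\,\pr(\cR\ne\emptyset),
\end{equation}
which proves the last assertion.
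\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
Use the same construction with $\lambda=\mu$, $r_0=\eta'/\eta$ and $r_1=(1-\eta')/(1-\eta)$. By \eqref{eq:kappa} and the assumption on $\mu$, we can choose $\eta'<\alpha^\circ$ and $\epsilon$ so that $\kappa\limsup\mu/\log\log N<1$.

Since $\eta r_0+(1-\eta)r_1=1$, we have $\eta w_0(E,v)+(1-\eta)w_1(E,v)=1$ for all $E$ and $v$. So for each collection of sets $\mathbf E=(E_C)_C$, we can define a distribution $P_{\mathbf E}$ with feature law $P_X$ by
\[
P_{\mathbf E}\big(Y=y\mid X=(C,v)\big)=P_0(Y=y)\,w_y(E_C,v).
\]
The label law on the background is unchanged. Under $P_{\mathbf E}$, a point $(C,v)$ with $v\in E_C$ is null with probability $\eta'$. We compare two experiments.
\begin{itemize}
\item[I.] Draw the data from $P_0$ and train \eqref{eq:learner} with a random seed.
\item[II.] Draw all $E_C\sim\pi$ and $\Gamma_C\sim\mathrm{Exp}(1)$ independently, and set $\hat f=f^\flat$. Then draw the data from $P_{\mathbf E}$.
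\end{itemize}
For $\D\in\mathcal A$, part 2 of Lemma~\ref{lem:race} shows that the probability of $(\D,\mathbf E)$ in Experiment I is
\[
P_0^n(\D)\prod_C\pi_C(E_C)=P_{\mathbf E}^n(\D)\prod_C\pi(E_C).
\]
The right side is its probability in Experiment II. Given such a pair, in both experiments the $\Gamma_C$ are i.i.d.\ $\mathrm{Exp}(1)$, and independently the test features are i.i.d.\ from $P_X$. In Experiment I, the event that $\mathcal A$ holds and $\hat f\ne f^\flat$ has probability at most $1/H$. So the two laws of the input $(\D,\hat f,X_{n+1},\dots,X_{n+m})$ are within $1/n+1/H$ in total variation.

In Experiment I, the learner is $\tau$-stable for every seed. Validity and \eqref{eq:indep} give $\pr(\cR\ne\emptyset)\le q/\eta$. Hence $\pr(\cR\ne\emptyset)\le q/\eta+o(1)$ in Experiment II.

Call $(\mathbf E,\Gamma)$ \emph{good} if an exposed level exists and $|E_{C_*}|\ge\epsilon M/2$. In Experiment II, this has probability tending to $1$. So there is a good value given which $\pr(\cR\ne\emptyset)\le q/\eta+o(1)$. Fix it, and take $P=P_{\mathbf E}$ and $\hat f=f^\flat$. This model does not depend on $\D$.

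It remains to check the oracle. We have $P_X(Q)\ge\epsilon\beta/2\ge\epsilon N^{-0.3}/2$. By part 4 of Lemma~\ref{lem:race} and \eqref{eq:mass}, every test point in $Q$ has
\[
p_j^\circ(\mu)\le\eta'P_X(Q)+2\beta/H=(\eta'+o(1))P_X(Q).
\]
There are $(1+o_\pr(1))mP_X(Q)$ such points. Since $\eta'<\alpha^\circ$, with probability tending to $1$ the oracle rejects all of them, and their number exceeds $m/\sqrt N$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
We have $\log(1+ek\log N)/k\to1/c$ and $(\log k)/L\to0$. So $B_2\to e^{1/c}$, and Theorem~\ref{thm:fdr} gives the upper bound. The output contains $\cR(\alpha,k+L)$, and $(k+L)/\log\log N\to c$. So Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
Let $\zeta=\log(q/\alpha^\circ)$. For $c\ge7$, take
\[
\alpha=\sqrt{q\alpha^\circ},\qquad k=\lceil2.2\,\zeta^{-1}\log\log N\rceil,\qquad L=\sqrt k .
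\]
Then $\alpha B_2\to\alpha e^{\zeta/2.2}<q$, so the method is valid for large $N$. Apply Theorem~\ref{thm:power} with $\rho=e^{\zeta/2}-2/k$. Its bound is $O(k(\log N)^{-0.1})$, which tends to $0$. For large $N$, we have $3k+L\le\mu$, so $\cR^\circ(\alpha^\circ,\mu)\subseteq\cR^\circ(\alpha^\circ,3k+L)$. Also $m/\sqrt N\ge k^2m/(\alpha^\circ n)$. Hence the method matches the oracle.

For $c<1-q$, note that
\[
\log\frac{1-\alpha^\circ}{1-q}\le\frac{q-\alpha^\circ}{1-q}\le\frac{q\zeta}{1-q},
\qquad\text{so}\qquad
\log\frac{q(1-\alpha^\circ)}{\alpha^\circ(1-q)}\le\frac{\zeta}{1-q}.
\]
Therefore Theorem~\ref{thm:all} applies with some $\eta>q$. The probability of failing to match the oracle is then at least $1-q/\eta-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fcp}]
We may assume $k^2<N$. Use the score $S(y,z)=-|y-z|$. If the $j$th interval at level $t$ misses $Y_{n+j}$, then at most $n-\lceil(1-t)(n+1)\rceil=\lfloor t(n+1)\rfloor-1$ training points are counted in $\bar p_j(k)$. So $\bar p_j(k)\le t$, and $\mathrm{FCP}(t)\le V(t)/m$ with $V$ as in \eqref{eq:W}. The derivation of \eqref{eq:W} did not use monotonicity of the score. Markov's inequality for $W^k$ completes the proof.
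\end{proof}

\end{document}
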